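\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf H}
\newcommand{\bN}{\mathbf N}

\begin{document}
\title{\bf A splitting iteration method with an arbitrary inner tolerance below one for a class of two-by-two block complex linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The block alternating splitting iteration (BASI) for time-periodic parabolic optimal control converges unconditionally when its subsystems are solved exactly. We present an iteration for the same system that needs no exact solves. Each step solves two subsystems with one real symmetric positive definite matrix, by any solver, to a known relative accuracy $\eps<1$ in the energy norm. If they are solved in parallel, the relative error after $n$ steps is at most $3\rho_1^n$, where $\rho_1=(\sqrt2-1+\eps)/(1+(\sqrt2-1)\eps)$. If they are solved alternately, it is at most $5\rho_2^n$, with an explicit $\rho_2<\rho_1$. Both factors depend only on $\eps$. We prove matching worst-case lower bounds for methods that build their iterates linearly from such solves: $\rho_1$ is the best possible factor per round of solves, and $\rho_2$ is the best possible for alternating methods.

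\section{Introduction}
Consider the problem of minimizing
\[
\frac12\int_0^T\!\!\int_\Omega|y-y_d|^2\,dx\,dt+\frac\nu2\int_0^T\!\!\int_\Omega|u|^2\,dx\,dt
\]
subject to $\partial_ty-\triangle y=u$, with homogeneous Dirichlet conditions in space and periodic conditions in time. Here $\nu>0$. For a time-harmonic target of frequency $\omega\in\mathbb R$, a finite element discretization leads to
\begin{equation}\label{main}
A\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}\equiv
\begin{pmatrix}M&\sqrt\nu(K-i\omega M)\\ \sqrt\nu(K+i\omega M)&-M\end{pmatrix}
\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}=\begin{pmatrix}M\bar y_d\\0\end{pmatrix},
\end{equation}
where $M,K\in\mathbb R^{m\times m}$ are the mass and stiffness matrices \cite{KSZ}. We assume throughout that $M$ and $K$ are symmetric positive semidefinite and that $M+K$ is symmetric positive definite (SPD). We put
\[
\theta=1+\nu\omega^2,\qquad H=\sqrt\theta M+\sqrt\nu K,\qquad N=\sqrt\nu K-\sqrt\theta M .
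\]

After the BAS method of Zheng et al.\ \cite{ZZZ} and the ASSS method of Salkuyeh \cite{S}, Salkuyeh and Pourbagher \cite{SP} introduced the BASI method. It solves subsystems with $\alpha I+\theta M$ and $\alpha I+\sqrt{\nu\theta}K$. For SPD $M,K$, exact solves and every $\alpha>0$, their main theorem bounds the spectral radius of the iteration by
\[
\eta_\alpha=\max_{w\in\operatorname{spec}(\theta M)}\frac{\sqrt{\alpha^2+w^2}}{\alpha+w}\
\max_{t\in\operatorname{spec}(\sqrt{\nu\theta}K)}\frac{\sqrt{\alpha^2+t^2}}{\alpha+t}<1 .
\]
A smaller factor is available from preconditioners of PRESB type \cite{LAN,AS}. The one of Liang et al.\ \cite{LAN} uses two exact solves with $H$ and gives eigenvalues in $[\frac12,1]$, so Chebyshev acceleration yields the factor $3-2\sqrt2$. This is the best published uniform factor for two real SPD solves that we know of.

For large problems the subsystems are themselves solved iteratively, for example by the conjugate gradient (CG) method, and these results no longer apply. We call $v$ an \emph{$\eps$-solution} of $Hv=d$ if
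\begin{equation}\label{tol}
\|v-H^{-1}d\|_H\le\eps\|H^{-1}d\|_H,\qquad \|v\|_H^2=v^*Hv .
\end{equation}
The map $d\mapsto v$ may be nonlinear and may change from one solve to the next. The analyses of the inexact Chebyshev iteration by Golub and Overton \cite{GO} and of the inexact HSS iteration by Bai et al.\ \cite{BGN} guarantee convergence for sufficiently small tolerances. Flexible short recurrences for inexact solves with the Hermitian part were developed in \cite{DFK}, and accelerated splittings with a fixed preconditioner in \cite{CW}. To our knowledge, the best attainable factor as a function of the tolerance has not been determined.

In this paper we present an error-feedback splitting (EFS) method for \eqref{main} that uses two $\eps$-solutions per iteration. It converges for every given $\eps\in[0,1)$, with an explicit factor independent of $M$, $K$, $\nu$ and $\omega$ (Theorem \ref{upper}). For the two classes of methods defined in Section \ref{opt}, its worst-case error is optimal up to an absolute constant, for every $\eps$ and every number of iterations (Theorem \ref{lower}). At $\eps=0$ the factors reduce to the known values $\sqrt2-1$ and $3-2\sqrt2$, so the new part is the whole range $0<\eps<1$. Even with inner errors of $20\%$, the alternating version has a smaller factor than BASI with exact solves and its best parameter.

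Several ingredients come from earlier work. The transformation in Lemma \ref{form} combines the algebra of \cite{SP} with the rotation used in \cite{HES}. The outer recurrence is modelled on the scheme of Eyre and Milton \cite{EM}; see also \cite{Mi}. Absorbing a relative error into a quadratic energy is an idea from \cite{SS,LRP}. The lower bound adapts the chain technique of Nemirovsky and Yudin \cite{NY}.

We write $X^*$ for the conjugate transpose and $\|\cdot\|_2$ for the Euclidean norm. On $\mathbb C^{2m}$ we use
\[
\bH=\begin{pmatrix}H&0\\0&H\end{pmatrix},\quad
\bN=\begin{pmatrix}0&-N\\N&0\end{pmatrix},\quad
\langle a,c\rangle=\operatorname{Re}(a^*\bH c),\quad \|a\|^2=\langle a,a\rangle .
\]

\section{The EFS method}
We first bring the system into a convenient form.

\begin{lemma}\label{form}
After a change of variables that preserves $\|\cdot\|$, the system \eqref{main} becomes
\begin{equation}\label{sys}
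(\bH+\bN)x=f,\qquad f=\begin{pmatrix}\xi_1M\bar y_d\\ \xi_2M\bar y_d\end{pmatrix},
\end{equation}
where $(\xi_1,\xi_2)\ne0$ depends only on $\nu$ and $\omega$. The matrix $\bN$ is skew-Hermitian, and $|a^*\bN c|\le\|a\|\,\|c\|$ for all $a,c$.
\end{lemma}
\begin{proof}
The matrices
\[
\Gamma_1=\frac1{\sqrt\theta}\begin{pmatrix}1&-i\omega\sqrt\nu\\ i\omega\sqrt\nu&-1\end{pmatrix},\qquad
\Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}
\]
are anticommuting Hermitian involutions, and hence so are $\Gamma_\pm=(\Gamma_1\pm\Gamma_2)/\sqrt2$. We have $\sqrt2A=\Gamma_+\otimes H-\Gamma_-\otimes N$. Take a unit vector $w$ with $\Gamma_+w=w$. Then $\Gamma_-w$ is a unit eigenvector of $\Gamma_+$ for $-1$. Thus $U=(w,\Gamma_-w)$ is unitary, and
\[
\sqrt2\,(U^*\otimes I)A(U\otimes I)=\begin{pmatrix}H&-N\\-N&-H\end{pmatrix}.
\]
Changing the sign of the second row gives \eqref{sys}, and $U\otimes I$ preserves $\|\cdot\|$. Finally, $H\pm N$ are positive semidefinite, so $\|H^{-1/2}NH^{-1/2}\|_2\le1$.
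\end{proof}

An iteration consists of $p$ stages. For $p=1$ the two blocks are treated in parallel, and for $p=2$ they are treated alternately. Fix $\eps\in[0,1)$ and put
\[
\eps_*=3-2\sqrt2,\qquad \sigma=1-\eps^2,\qquad F(\zeta)=(1-\eps\zeta^p)(1-\eps\zeta^{-p}).
\]
Define $\phi\in(0,\pi/2]$ and $\chi>0$ by
\[
(\sin\phi,\ \chi)=\begin{cases}
\big(\frac{1-\eps^2}{1+\eps^2},\ 1-\eps^2\big),&p=1,\\[1mm]
\big(1,\ (1+\eps)^2\big),&p=2,\ \eps\le\eps_*,\\[1mm]
\big(\frac{1-\eps}{2\sqrt\eps},\ 4\sqrt\eps(1-\eps)\big),&p=2,\ \eps>\eps_*.
\end{cases}
\]
Let $r\in(0,1)$ solve
\begin{equation}\label{root}
F(r)=\chi\tau,\qquad \tau=\tfrac12(r^{-1}-r).
\end{equation}
There is exactly one root, because $F$ is nondecreasing on $(0,1]$ with $F(1)>0$, while $\tau$ decreases from $\infty$ to $0$. Put $\rho=\rho_p=r^p$. Since $F(r)>0$, we have $\eps<\rho<1$. Finally, set
\[
\lambda=\frac{1-\rho^2}{1-2\rho\cos p\phi+\rho^2},\qquad
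\beta=\frac{\lambda\sin\phi}{\tau},\qquad
\delta=\frac{\eps(\rho^{-1}-\rho)}{F(r)} .
\]

\begin{lemma}\label{par}
(i) $F(e^{it})\ge\chi|\sin t|$ for real $t$. Equality holds at $t=\phi$, and at only finitely many points in a period.

(ii) $\beta=\lambda+\delta$.

(iii) We have $\rho_2<\rho_1$, and
\begin{equation}\label{rates}
\rho_1=\frac{\sqrt2-1+\eps}{1+(\sqrt2-1)\eps},\qquad \rho_2=\big(\sqrt{1+\tau^2}-\tau\big)^2 .
\end{equation}
In the second formula, $\tau$ is the positive root of $4\eps\tau^2+(1+\eps)^2\tau=(1-\eps)^2$ if $\eps\le\eps_*$, and $\tau=(\sqrt2-1)(1-\eps)/(2\sqrt\eps)$ otherwise.
\end{lemma}
\begin{proof}
(i) By symmetry let $0\le t\le\pi$. For $p=1$,
\[
F(e^{it})-\chi\sin t=(1+\eps^2)(1-\cos(t-\phi)).
\]
For $p=2$ we have $F(e^{it})=(1-\eps)^2+4\eps\sin^2t$. The function $(1-\eps)^2/s+4\eps s$ attains its minimum $\chi$ on $(0,1]$ only at $s=\sin\phi$.

(ii) Since $F(e^{i\phi})-F(r)=\eps(\rho+\rho^{-1}-2\cos p\phi)$, we have $\delta F(r)=\lambda(F(e^{i\phi})-F(r))$. By (i) and \eqref{root}, $\lambda+\delta=\lambda F(e^{i\phi})/F(r)=\beta$.

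(iii) For $p=1$, equation \eqref{root} reads $2\zeta=1-\zeta^2$ with $\zeta=(r-\eps)/(1-\eps r)>0$, so $\zeta=\sqrt2-1$. For $p=2$ it reads $(1-\eps)^2-4\eps\tau^2=\chi\tau$. This gives the formulas.

To compare them, indicate $p$ by a subscript. Part (i) for $p=2$ at $t=\phi_1/2$ gives $\chi_2\le\chi_1\sin\phi_1/\sin(\phi_1/2)\le2\chi_1$. Hence
\[
F_1(\rho_2)=\tfrac12\chi_2(\rho_2^{-1/2}-\rho_2^{1/2})<\tfrac12\chi_1(\rho_2^{-1}-\rho_2),
\]
and the monotonicity noted after \eqref{root} implies $\rho_2<\rho_1$.
\end{proof}

For $k\in\mathbb Z$, let $\Pi_k$ be the identity if $p=1$. If $p=2$, let $\Pi_k=\operatorname{diag}(I,0)$ for even $k$ and $\Pi_k=\operatorname{diag}(0,I)$ for odd $k$. We start from zero; another initial guess is handled by applying the method to the residual equation.

\medskip
\noindent{\bf The EFS method.} {\it Let $a_0=c_0=z_0=q_0=0\in\mathbb C^{2m}$. For $k=0,1,2,\ldots$, form
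\begin{align}
g_k&=\Pi_k\big(\beta f-\bH a_k-\bN c_k-(1+\delta)\bH z_k\big),\label{g}\\
d_k&=\sigma^{-2}F(r)\,g_k+\rho(\rho-\eps)\Pi_kq_k.\label{d}
\end{align}
Compute $v_k=\Pi_kv_k$ by taking an $\eps$-solution of each block of $\bH v=d_k$ selected by $\Pi_k$. Then set
\begin{align}
u_k&=\Pi_kz_k+v_k,\qquad z_{k+1}=z_k+(1-\eps\rho)v_k,\label{z}\\
q_{k+1}&=q_k-(1-\eps\rho)\Pi_kq_k+d_k-\sigma^{-1}\bH v_k,\label{q}\\
\begin{pmatrix}a_{k+1}\\c_{k+1}\end{pmatrix}&=r\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}
\begin{pmatrix}a_k+2u_k\\c_k\end{pmatrix}.\label{rot}
\end{align}
The $n$th iterate is $x^{(n)}=\sum_{k=pn-p}^{pn-1}u_k$ if $\eps\le\eps_*$, and $x^{(n)}=z_{pn}$ otherwise.}
\medskip

For either value of $p$, an iteration needs two inexact solves with $H$, four products with $H$ and two with $N$. The vector $q_k$ passes the defects of earlier inner solves on to later right-hand sides. The next lemma is the only place in the convergence proof where \eqref{tol} is used.

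\begin{lemma}\label{inner}
Let $\eps>0$, let $x$ solve \eqref{sys}, and put
\[
e_k=\Pi_k(z_k-x),\quad s_k=\frac{\rho\sigma^2}{\eps}\bH^{-1}\Pi_kq_k,\quad t_k=\frac{\bH^{-1}g_k-v_k}{\delta}.
\]
Then $R_k=\|2e_k+s_k\|^2+\|s_k\|^2$ satisfies
\[
R_{k+p}\le\rho^2R_k+4(1-\rho^2)\langle e_k+v_k,\ e_k+t_k\rangle .
\]
\end{lemma}
\begin{proof}
We drop the index $k$ and write $+$ for $k+p$. Put $D=\bH^{-1}d$ and $\eta=(\sigma D-v)/\eps$. The identity
\[
\eps^2\|v\|^2-\|\sigma D-v\|^2=\sigma\big(\eps^2\|D\|^2-\|D-v\|^2\big)
\]
and \eqref{tol} give $\|\eta\|\le\|v\|$. A block of $z$ or $q$ changes only when it is selected, so \eqref{z} and \eqref{q} give
\[
e_+=e+(1-\eps\rho)v,\qquad s_+=\rho(\eps s+\sigma\eta).
\]
Multiplying \eqref{d} by $\sigma^2\bH^{-1}$ yields
\[
\sigma(v+\eps\eta)=F(r)(v+\delta t)+\eps(\rho-\eps)s .
\]
Here $F(r)\delta=\eps(\rho^{-1}-\rho)$ and $\sigma-F(r)=\eps(\rho+\rho^{-1}-2\eps)$. After multiplication by $\rho/\eps$, the last equation becomes
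\begin{equation}\label{key}
s_++2(1-\eps\rho)v=\rho^2s+(1-\rho^2)(v+t).
\end{equation}

Now apply the identity
\[
\|\rho^2X+(1-\rho^2)Y\|^2=\rho^2\|X\|^2+(1-\rho^2)\|Y\|^2-\rho^2(1-\rho^2)\|X-Y\|^2
\]
to $(X,Y)=(2e+s,\,2e+v+t)$ and to $(X,Y)=(s-2v,\,t-v)$. Both pairs have the same difference $X-Y$. By \eqref{key}, the vectors on the left are $2e_++s_+$ and $s_+-2\eps\rho v$. Subtracting the two identities, we get
\begin{align*}
\|2e_++s_+\|^2-\|s_+-2\eps\rho v\|^2={}&\rho^2\big(\|2e+s\|^2-\|s-2v\|^2\big)\\
&+4(1-\rho^2)\langle e+v,e+t\rangle .
\end{align*}
It remains to show that $\|s_+\|^2+\|s_+-2\eps\rho v\|^2\le\rho^2(\|s\|^2+\|s-2v\|^2)$. By the parallelogram law, this is equivalent to
\[
\|\eps(s-v)+\sigma\eta\|^2\le\|s-v\|^2+\sigma\|v\|^2 .
\]
By the Cauchy--Schwarz inequality, the left side is at most $(\eps^2+\sigma)(\|s-v\|^2+\sigma\|\eta\|^2)$. Since $\eps^2+\sigma=1$ and $\|\eta\|\le\|v\|$, the claim follows.
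\end{proof}

\begin{theorem}\label{upper}
Let $M,K$ be symmetric positive semidefinite with $M+K$ SPD, and let $\nu>0$, $\omega\in\mathbb R$, $p\in\{1,2\}$ and $0\le\eps<1$. If all inner solves satisfy \eqref{tol}, then the EFS method with parameter $\eps$ satisfies
\[
\|x^{(n)}-x\|\le(2p+1)\,\rho_p^{\,n}\,\|x\|,\qquad n\ge1,
\]
where $x$ solves \eqref{sys} and $\rho_p<1$ is given by \eqref{rates}.
\end{theorem}
\begin{proof}
We may assume $\eps>0$. Indeed, exact solves satisfy \eqref{tol} for every $\eps$, and the resulting iterate $x^{(n)}$ is continuous at $\eps=0$.

Consider the quadratic form
\[
Q(a,c)=\|a\|^2+\|c\|^2+2\operatorname{Re}(a^*\bN c).
\]
It is nonnegative by Lemma \ref{form}. The real bilinear form $\operatorname{Re}(a^*\bN c)$ is antisymmetric, so $Q$ is invariant under rotations of $(a,c)$. Hence any sequences that satisfy \eqref{rot} also satisfy
\begin{align}
r^{-2}Q(a_{k+1},c_{k+1})&=Q(a_k+2u_k,c_k)\notag\\
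&=Q(a_k,c_k)+4\operatorname{Re}\,u_k^*(\bH u_k+\bH a_k+\bN c_k).\label{energy}
\end{align}

A $p$-periodic solution of \eqref{rot} is
\[
\tilde u_k=\Pi_kx,\quad
\tilde a_k=2\sum_{j\ge1}r^j\cos(j\phi)\,\Pi_{k-j}x,\quad
\tilde c_k=2\sum_{j\ge1}r^j\sin(j\phi)\,\Pi_{k-j}x .
\]
We claim that
\begin{equation}\label{ref}
\Pi_k(\bH\tilde u_k+\bH\tilde a_k+\bN\tilde c_k)=\Pi_k(\lambda\bH+\beta\bN)x .
\end{equation}
Let $\zeta=re^{i\phi}$. For $p=1$, the claim follows from $(1+\zeta)/(1-\zeta)=\lambda+i\beta$. For $p=2$, only even $j$ contribute to the term with $\bH$, and only odd $j$ to the term with $\bN$. The resulting coefficients are $\operatorname{Re}\frac{1+\zeta^2}{1-\zeta^2}=\lambda$ and $\operatorname{Im}\frac{2\zeta}{1-\zeta^2}=\beta$.

Put $\hat a_k=a_k-\tilde a_k$, $\hat c_k=c_k-\tilde c_k$, $\hat u_k=u_k-\tilde u_k=e_k+v_k$ and $Q_k=Q(\hat a_k,\hat c_k)$. From \eqref{sys}, \eqref{g}, \eqref{ref} and $\beta=\lambda+\delta$, we obtain
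\[
\Pi_k(\bH\hat u_k+\bH\hat a_k+\bN\hat c_k)=\bH v_k-g_k-\delta\bH e_k=-\delta\bH(e_k+t_k).
\]
Therefore \eqref{energy} and Lemma \ref{inner} give
\[
r^{-2}Q_{k+1}=Q_k-4\delta\langle e_k+v_k,e_k+t_k\rangle\le Q_k-\frac{\delta}{1-\rho^2}(R_{k+p}-\rho^2R_k).
\]
As $\rho=r^p$, this says that
\[
L_k=r^{-2k}Q_k+\frac{\delta\rho^2}{1-\rho^2}\sum_{j=k}^{k+p-1}r^{-2j}R_j
\]
is nonincreasing.

To estimate $L_0$, sum \eqref{energy} for the periodic solution over one period. By \eqref{ref} and $\operatorname{Re}(x^*\bN x)=0$,
\[
(r^{-2}-1)\sum_{k=0}^{p-1}Q(\tilde a_k,\tilde c_k)=4\lambda\|x\|^2 .
\]
Also $Q_0=Q(\tilde a_0,\tilde c_0)$, $\sum_{j=0}^{p-1}R_j=4\|x\|^2$ and $\rho\le r$. Thus
\begin{equation}\label{L}
L_k\le L_0\le\frac{4r^2(\lambda+\delta)}{1-r^2}\|x\|^2=\frac{4r^2\beta}{1-r^2}\|x\|^2 .
\end{equation}

Since $Q^{1/2}$ is a seminorm, the first equality in \eqref{energy} gives
\[
2\|\hat u_k\|=Q(2\hat u_k,0)^{1/2}\le r^{-1}Q_{k+1}^{1/2}+Q_k^{1/2}\le2r^kL_0^{1/2}.
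\]
Moreover $R_j\ge2\|e_j\|^2$, so $\sum_{j=pn}^{pn+p-1}R_j\ge2\|z_{pn}-x\|^2$. Together with \eqref{L}, these two estimates give $\|x^{(n)}-x\|\le C\rho^n\|x\|$, where
\[
C^2=\Big(\sum_{j=0}^{p-1}r^{-2j}\Big)\cdot\begin{cases}4\beta/(1-r^2),&\eps\le\eps_*,\\ 2\beta/\delta,&\eps>\eps_*.\end{cases}
\]

It remains to bound $C$. Let $p=1$. Then $\delta=2\eps/(1-\eps^2)$. Lemma \ref{par}(i), with $r$ in place of $\eps$, gives $\lambda\le1/\sin\phi$. Hence $\beta\le(1+\eps)/(1-\eps)$. If $\eps\le\eps_*$, then $\beta\le\sqrt2$ and $r<0.55$, so $C^2<9$. Otherwise $C^2\le(1+\eps)^2/\eps\le8$.

Let $p=2$. By Lemma \ref{par}(iii), $r$ increases with $\eps$. It equals $\sqrt2-1$ at $\eps=0$ and lies in $(0.66,0.67)$ at $\eps=\eps_*$. If $\eps\le\eps_*$, then $\beta=2r/(1+r^2)$, so $C^2=8/(r-r^3)<24$. Otherwise $\lambda/\beta=\tau/\sin\phi=\sqrt2-1$, so $C^2=(2+\sqrt2)(1+r^{-2})<12$.
\end{proof}

Note that for $p=1$ the block structure was not used. Let $\bH$ be any Hermitian positive definite matrix and $\bN$ any skew-Hermitian matrix with $|a^*\bN c|\le\gamma\|a\|\|c\|$, where $\gamma>0$. Replace $\chi$ by $\gamma\chi$ in \eqref{root}, divide $\beta$ by $\gamma$, and use $\bN/\gamma$ in \eqref{g} and in $Q$. The same proof, with $C$ depending on $\eps$ and $\gamma$, gives the factor
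\[
\frac{r_0+\eps}{1+r_0\eps},\qquad r_0=\frac{\gamma}{1+\sqrt{1+\gamma^2}} .
\]
Here $r_0$ is the classical factor for exact solves with the Hermitian part \cite{W}.

\section{Optimality of the EFS method}\label{opt}
Consider a method that works in rounds. In each round it requests $\eps$-solutions of finitely many systems $Hv=d$. Let $\mathcal V_k\subset\mathbb C^m$ be the span of the answers from the first $k$ rounds, with $\mathcal V_k=\{0\}$ for $k\le0$. We say that the method is of \emph{type $p$} if the right-hand sides of round $k$ lie in
\begin{equation}\label{type}
\operatorname{span}\{M\bar y_d\}+H\mathcal V_{k-p}+N\mathcal V_{k-1},
\end{equation}
and both blocks of its approximation after $k$ rounds lie in $\mathcal V_k$. The coefficients may depend on the data in any way, and the memory is unlimited.

For type 1, the space \eqref{type} is $\operatorname{span}\{M\bar y_d\}+M\mathcal V_{k-1}+K\mathcal V_{k-1}$. This covers flexible GMRES and Chebyshev iterations, started from zero, with block diagonal or PRESB preconditioners based on $H$. Type 2 covers methods that alternate between the two block rows of \eqref{sys}, such as block Gauss--Seidel, block SOR and flexible GMRES with the block triangular preconditioner. The EFS method is of type $p$ and uses $pn$ rounds for $n$ iterations.

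\begin{theorem}\label{lower}
Let $\nu>0$, $\omega\in\mathbb R$, $p\in\{1,2\}$, $0\le\eps<1$ and $n\ge1$. For all sufficiently large $m$ there are SPD matrices $M,K\in\mathbb R^{m\times m}$, a vector $\bar y_d\ne0$ and an inner solver satisfying \eqref{tol} with the following property. The approximation $\check x$ produced by any method of type $p$ after $pn$ rounds satisfies
\[
\|\check x-x\|\ge\frac1{2p}\,\rho_p^{\,n}\,\|x\| .
\]
\end{theorem}
\begin{proof}
Expand
\[
\psi(\zeta)=\frac{\chi(\zeta^{-1}-\zeta)}{2F(\zeta)}=\sum_{j\in\mathbb Z}\psi_j\zeta^j
\]
around the unit circle. Since $r^p>\eps$, the series converges for $r\le|\zeta|\le1/r$. The series of $(1-\eps\zeta^p)\psi(\zeta)$ has no power higher than the first, so
\begin{equation}\label{rec}
\psi_j=\eps\psi_{j-p},\qquad j\ge2 .
\end{equation}
Let $S=(\psi_{j-l})_{j,l\ge0}$ act on $\ell^2$, and let $S_m$ be its leading $m\times m$ section. On the unit circle $\psi$ is purely imaginary, and by Lemma \ref{par}(i) we have $|\psi|<1$ except at finitely many points. Hence $S$ is skew-Hermitian, $\|S\|_2\le1$ and $\|S_m\|_2<1$.

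For vectors indexed from $0$, in $\ell^2$ or in $\mathbb C^m$, define
\[
\mathcal E_k=\{v:\ v_j=0\text{ for }j\ge k\},\qquad
\mathcal D_k=\{d:\ d_j=\eps d_{j-p}\text{ for }j\ge k\},
\]
the latter for $k\ge p$. By the definitions and \eqref{rec},
\begin{equation}\label{incl}
\mathcal E_{k-p}\subset\mathcal D_k,\qquad S_m\mathcal E_{k-1}\subset\mathcal D_k .
\end{equation}
Let $P_k$ be the truncation to the first $k$ entries. For $d\in\mathcal D_k$,
\begin{equation}\label{trunc}
\|d-P_kd\|_2^2=\eps^2\sum_{j\ge k}|d_{j-p}|^2\le\eps^2\|d\|_2^2 .
\end{equation}

Put $w=(r^j)_{j\ge0}$ and $h=(I+S)w$. The series of $(1-\eps\zeta^p)(1+\psi(\zeta))$ has no power higher than $p$. So for $j\ge p$,
\[
h_j-\eps h_{j-p}=r^j(1-\eps r^{-p})(1+\psi(1/r))=0,
\]
because $\psi(1/r)=-1$ by \eqref{root}. Thus $h\in\mathcal D_p$. Let $w^{(m)}=(I+S_m)^{-1}P_mh$. We have
\[
(I+S_m)(w^{(m)}-P_mw)=P_mS(w-P_mw),\qquad\|(I+S_m)^{-1}\|_2\le1 .
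\]
Hence $w^{(m)}\to w$ in $\ell^2$. For fixed $k$ it follows that
\begin{equation}\label{tail}
\|w^{(m)}-P_kw^{(m)}\|_2\big/\|w^{(m)}\|_2\to r^k\qquad(m\to\infty).
\end{equation}

Choose the sign so that $|\xi_1\pm i\xi_2|\ge|\xi_1\mp i\xi_2|$, and set
\[
H=I,\quad N=\mp iS_m,\quad M=\frac{I-N}{2\sqrt\theta},\quad K=\frac{I+N}{2\sqrt\nu},\quad \bar y_d=M^{-1}P_mh .
\]
Then $M$ and $K$ are Hermitian positive definite. In an orthonormal eigenbasis of $N$ they are real diagonal SPD matrices. This change of basis preserves the norms, \eqref{tol} and \eqref{type}, so we may keep the present coordinates.

In round $k$, let the inner solver return $P_{k+p-1}d$ if $d\in\mathcal D_{k+p-1}$, and the exact solution otherwise. By \eqref{trunc}, it satisfies \eqref{tol}. Induction on $k$, using \eqref{type}, \eqref{incl} and $h\in\mathcal D_p$, shows that all right-hand sides of round $k$ lie in $\mathcal D_{k+p-1}$ and that $\mathcal V_k\subset\mathcal E_{k+p-1}$.

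By \eqref{sys}, the blocks $x_1,x_2$ of the solution satisfy
\[
x_1\pm ix_2=(\xi_1\pm i\xi_2)w^{(m)},\qquad x_1\mp ix_2=(\xi_1\mp i\xi_2)(I-S_m)^{-1}P_mh .
\]
As $S_m$ is skew-Hermitian, $(I-S_m)^{-1}P_mh$ has the same length as $w^{(m)}$. The parallelogram law therefore gives $\|x\|\le|\xi_1\pm i\xi_2|\,\|w^{(m)}\|_2$. Since $\check x_1\pm i\check x_2\in\mathcal E_{pn+p-1}$, it also gives
\[
\sqrt2\,\|\check x-x\|\ge|\xi_1\pm i\xi_2|\,\|w^{(m)}-P_{pn+p-1}w^{(m)}\|_2 .
\]
By \eqref{tail}, the resulting lower bound for $\|\check x-x\|/\|x\|$ tends to $r^{p-1}\rho_p^n/\sqrt2$. This exceeds $\rho_p^n/(2p)$, because $r\ge\sqrt2-1$.
\end{proof}

Thus the best worst-case relative error of a method of type $p$ after $pn$ rounds lies between $\rho_p^n/(2p)$ and $(2p+1)\rho_p^n$. The worst case includes the choice of the inner solver, so a particular solver may allow faster convergence.

We do not claim that $\rho_2$ is optimal among all methods with two sequential solves per iteration. For these, the case $p=1$ of Theorem \ref{lower} gives the lower bound $\rho_1^2$. Since $\rho_2<\rho_1$, no method of type 1 can asymptotically save more than half of the solves of the alternating EFS method in the worst case. The possible saving tends to zero as $\eps\to0$.

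\section{Parameter estimation}
The only parameter is $\eps$. It must be an upper bound for the relative inner error, and any overestimate below one preserves convergence. For a multigrid cycle one can use a bound on its contraction number in the $H$-norm.

Suppose instead that we perform $\ell\ge1$ steps of preconditioned CG from zero, and that the preconditioned condition number is at most $\kappa>1$. The standard estimate \cite{Saad} gives \eqref{tol} with
\[
\eps=1\Big/T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big)\le2e^{-2\ell/\sqrt\kappa},
\]
where $T_\ell$ is the Chebyshev polynomial. This $\eps$ is less than one, so the method converges with any fixed number of inner steps, even with one.

For example, $\ell=\lceil1.5\sqrt\kappa\,\rceil$ allows $\eps=0.1$, for which $\rho_2<0.342$. Fifteen alternating iterations then reduce the error by $10^6$, for every mesh and all $\nu$ and $\omega$.

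\section{Comparison with existing methods}
The BASI iteration matrix is similar to a product of two matrices whose singular values have the form $\sqrt{\alpha^2+t^2}/(\alpha+t)$ with $t>0$; see the proof of \cite[Theorem 1]{SP}. These numbers are at least $1/\sqrt2$. Hence the spectral radius of BASI is at least $1/2$ for all $M$, $K$ and $\alpha$. In contrast, $\rho_2<1/2$ for $\eps\le0.2$.

The unconditional convergence of BASI can also be lost under any positive tolerance. Take $m=1$, $w=\theta M$ and $t=\sqrt{\nu\theta}K$, and write the two half-steps as residual corrections. If the first correction is exact and the second is multiplied by $1-\eps$, the iteration matrix has the eigenvalue
\[
\frac{\alpha-it}{\alpha+w}\Big(\eps+(1-\eps)\frac{\alpha+iw}{\alpha+t}\Big).
\]
For fixed $\alpha,w,\eps>0$, its modulus tends to infinity with $t$.

Finally, consider PRESB \cite[Algorithm 1]{AS} with Chebyshev acceleration for the interval $[\frac12,1]$. Take $\omega=0$ and $K=0$, and let each inner solve return $1+\eps$ times the exact solution. The preconditioned matrix is then $(1+\eps)I$, and the relative error after $n$ steps is $T_n(1+4\eps)/T_n(3)$. So the worst-case factor of this iteration is at least
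\[
\rho_C=(3-2\sqrt2)\big(1+4\eps+\sqrt{8\eps+16\eps^2}\big).
\]
Its loss for small $\eps$ is of order $\sqrt\eps$, whereas $\rho_2=3-2\sqrt2+O(\eps)$. The table below lists values of the three formulas; they are not experimental measurements.

\begin{center}
\begin{tabular}{|l|cccccc|}\hline
$\eps$&0&0.01&0.1&0.2&0.5&0.9\\ \hline
Parallel EFS, $\rho_1$&0.414&0.422&0.494&0.567&0.757&0.957\\
Alternating EFS, $\rho_2$&0.172&0.191&0.341&0.484&0.747&0.957\\
Chebyshev--PRESB, $\rho_C$&0.172&0.227&0.408&0.566&1.000&1.560\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}
We have given a splitting iteration for the system \eqref{main} that converges for every known inner tolerance $\eps<1$ in the energy norm, uniformly in the mesh, the frequency and the regularization parameter. Its parallel and alternating versions attain the optimal worst-case factors for methods of type 1 and type 2, respectively. For $\eps>0$, the exact optimum per single solve among all methods of type 1 remains open.

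\begin{thebibliography}{99}\small
\bibitem{AS} O. Axelsson, D.K. Salkuyeh, A modified version of the PRESB preconditioner for a class of non-Hermitian complex systems of linear equations, arXiv:2402.11184.
\bibitem{BGN} Z.-Z. Bai, G.H. Golub, M.K. Ng, On inexact Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, Linear Algebra Appl. 428 (2008) 413--440.
\bibitem{CW} L. Chen, J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.
\bibitem{DFK} M. Diab, A. Frommer, K. Kahl, A flexible short recurrence Krylov subspace method for matrices arising in the time integration of port-Hamiltonian systems and ODEs/DAEs with a dissipative Hamiltonian, BIT 63 (2023).
\bibitem{EM} D.J. Eyre, G.W. Milton, A fast numerical scheme for computing the response of composites using grid refinement, Eur. Phys. J. Appl. Phys. 6 (1999) 41--47.
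\bibitem{GO} G.H. Golub, M.L. Overton, The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems, Numer. Math. 53 (1988) 571--593.
\bibitem{HES} D. Hezari, V. Edalatpour, D.K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, Numer. Linear Algebra Appl. 22 (2015) 761--776.
\bibitem{KSZ} W. Krendl, V. Simoncini, W. Zulehner, Stability estimates and structural spectral properties of saddle point problems, Numer. Math. 124 (2013) 183--213.
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57--95.
\bibitem{LAN} Z.-Z. Liang, O. Axelsson, M. Neytcheva, A robust structured preconditioner for time-harmonic parabolic optimal control problems, Numer. Algorithms 79 (2018) 575--596.
\bibitem{Mi} G.W. Milton, Rapidly convergent series expansions for a class of resolvents, arXiv:2407.15751.
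\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Saad} Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, 2003.
\bibitem{S} D.K. Salkuyeh, A new iterative method for solving a class of two-by-two block complex linear systems, Calcolo 58 (2021) 42.
\bibitem{SP} D.K. Salkuyeh, M. Pourbagher, A new block alternating splitting iteration method for solving a class of two-by-two block complex linear systems, arXiv:2109.10815.
\bibitem{SS} M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323--345.
\bibitem{W} O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 15 (1978) 801--812.
\bibitem{ZZZ} Z. Zheng, G.-F. Zhang, M.-Z. Zhu, A block alternating splitting iteration method for a class of block two-by-two complex linear systems, J. Comput. Appl. Math. 288 (2015) 203--214.
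\end{thebibliography}
\end{document}
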